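# Fast last-iterate rates of SGD beyond Least-Squares in the Interpolation regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** For noiseless least-squares, the last iterate of constant step-size stochastic gradient descent (SGD) converges at rate $T^{-(1+\alpha\wedge\beta)}$, where $\alpha$ and $\beta$ are the capacity and source exponents. This law serves as a model for neural networks, yet its proof needs a quadratic loss. We study when it holds for other losses. (i) *If the loss has a regular second derivative at the optimum, the law is universal.* Without convexity or a spectral gap, SGD obeys it whenever it converges to that optimum. This gives the exact order of the learning curve of non-degenerate networks of any depth on power-law Gaussian inputs, and a global bound in expectation for generalized linear models. (ii) *For general smooth convex losses, the law is false.* If the curvature of the loss varies by a factor $\kappa$, the worst-case exponent saturates at $1+\Theta(1/\ln^2\kappa)$, however regular the features and the optimum are. We prove both the upper and the lower bound.

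## 1 Introduction

Most of what is proved about the learning curves of SGD is proved for least-squares. In the interpolation regime, where one parameter fits every sample, this theory is very precise. Following Berthier, Bach and Gaillard [3], Varre, Pillaud-Vivien and Flammarion [16] showed that the last iterate of constant step-size SGD satisfies
$$\mathbb E\,\mathcal R(\theta_T)\le C\,T^{-(1+\alpha\wedge\beta)}\tag{1}$$
in any dimension. Here $\alpha$ measures the regularity of the features and $\beta$ that of the optimum. The motivation of [16] is the training of neural networks, and its closing question concerns general convex losses.

The $1/T$ part of that question was recently settled up to logarithms [14]. We address the fast rates. Is (1) a property of SGD under interpolation, or only of quadratics?

In fixed dimension, one would linearize at the optimum and let the spectral gap absorb the higher-order terms. Here there is no gap. The exponent is carried by directions of small curvature, where an error made during the nonlinear phase of training is remembered for an arbitrarily long time. The answer turns out to depend on the second derivative of the loss at the optimum, and not on convexity.

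**Main contributions.**

- We prove a *linearization principle without spectral gap*. On the event that SGD converges to a regular optimum, its last iterate has the rate (1) and shadows a least-squares SGD run on the same samples (Theorem 1).
- For non-degenerate neural networks of any depth, with all layers trained, we show that this rate is exact (Theorem 2). For logistic-type losses and single neurons, (1) holds in expectation from any starting point (Theorem 3).
- For smooth convex losses with curvature ratio $\kappa$, we show that the fast rates survive up to the exponent $1+c/\ln^2\kappa$ and fail beyond $1+C/\ln^2\kappa$ (Theorem 4). The counterexample uses the asymmetric square loss.

Technically, the main step is to show that convergence with no rate already forces a small polynomial rate. At a regular optimum, any polynomial rate then improves itself to (1). Without a second derivative, the small rate can be the true one.

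### 1.1 Related Work

**Last iterate under interpolation.** For quadratics, the $O(1/T)$ rate is now known without capacity or source conditions [5, 14]. For smooth convex losses, the bounds of [2, 7] were improved to $O(\ln^3T/T)$ for every constant step-size below the stability threshold by Schliserman and Koren [14]. We know of no faster last-iterate rate for constant step-size SGD on non-quadratic losses under capacity and source conditions.

**Nonlinear problems.** Rates conditional on convergence are classical in finite dimension [13]. The closest infinite-dimensional result is that of Hanke, Neubauer and Scherzer [8], who obtain the rates of the linear theory for *deterministic* gradient descent, under a range invariance condition and a small source norm. For SGD, Jin, Zhou and Zou [10] need decaying step-sizes and a small source norm, and their bound on the squared residual is at best $T^{-1+\epsilon}$. Noisy labels are studied in [1].

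**Scaling laws of networks.** Worschech and Rosenow [19] predict power-law convergence of two-layer networks on power-law Gaussian inputs, using methods of statistical mechanics. Bordelon, Atanasov and Pehlevan [4] study a solvable model in which feature learning improves the exponent on hard tasks. Theorem 2 rules out such an improvement near a non-degenerate optimum of finite width.

**Borrowed ideas.** Lemma 3 refines the weighted summation of [16]. Variation of constants around the linearized problem, and the inner-product argument behind (7), come from [8]. Lemma 2 is a hole-filling argument in the sense of [18]. Comparison with a past iterate is from [15]. Our rotating cones are inspired by Hundal's example [9]. Exponents that depend on a ratio of coefficients are known for the Barenblatt equation [11].

## 2 Set-up: Stochastic Gradient Descent on a noiseless nonlinear model

Let $\mathcal H$ be a separable Hilbert space. A sample consists of a linear map $A:\mathcal H\to\mathbb R^p$ with $\mathbb E\|A\|^2<\infty$, and a $C^1$ loss $\ell:\mathbb R^p\to[0,\infty)$. We minimize
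$$\mathcal R(\theta)=\mathbb E\,\ell(A\theta).$$
For a generalized linear model, $A\theta=\langle\theta,X\rangle$. For a network with first layer $W$ and remaining weights $a$, we take $\theta=(W,a)$ and $A\theta=(WX,a)$, so that $\ell$ contains the rest of the architecture.

**Noiseless model.** There is $\theta_*$ with $\ell(A\theta_*)=0$ almost surely. We write $\eta=\theta-\theta_*$.

**Covariance.** The operator $\Sigma=\mathbb E[A^*A]$ is assumed injective, and $\|z\|_\Sigma^2=\langle z,\Sigma z\rangle$. Let $\Pi_\lambda$ be the projection on the eigenvectors of $\Sigma$ with eigenvalue at most $\lambda$. As in [17], we measure regularity by spectral tails:
$$[z]_s=\sup_{\lambda>0}\lambda^{-(1+s)/2}\|\Pi_\lambda z\|_\Sigma\ \le\ \|\Sigma^{-s/2}z\|,\qquad s>-1.$$

**SGD with constant step-size.** From a deterministic $\theta_0$ and i.i.d. samples $(A_t,\ell_t)$,
$$\theta_{t+1}=\theta_t-\gamma A_t^*c_t,\qquad c_t=\nabla\ell_t(A_t\theta_t).\tag{2}$$
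Conditional expectation and probability given the samples before time $t$ are denoted $\mathbb E_t$ and $\mathbb P_t$.

**Conventions.** Constants $C$ may depend on $\gamma$, $\|\Sigma\|$ and the constants in the assumptions, but not on time or dimension. We write $Y_T=O_P(b_T)$ *on an event* $\Gamma$ if
$$\lim_{K\to\infty}\limsup_T\,\mathbb P(\Gamma,\ |Y_T|>Kb_T)=0.$$
The symbols $o_P$ and $\Theta_P$ are understood in the same way.

## 3 Convergence rates of the last iterate

As in [16], one assumption concerns the features and one the optimum.

**Assumption 1 (capacity).** *For some $\alpha\in(0,1)$, the variable $N=\sup_{|v|\le1}[A^*v]_\alpha^2$ is finite and $\mathbb E[N A^*A]\preccurlyeq R_\alpha\Sigma$.*

**Assumption 2 (source).** *For some $\beta>-1$, $[\eta_0]_\beta<\infty$.*

For least-squares, these follow from the capacity and source conditions of [16]. They also cover exact power laws at the critical exponents. When $\beta\le0$, $\theta_*$ may lie in the completion of $\mathcal H$ for $\|\cdot\|_\Sigma$, and $A\theta_*$ is an $L^2$ limit. Throughout, $\sigma=\alpha\wedge\beta$.

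**Summary of the results.**

| Theorem | Loss | Type of result | Exponent |
|---|---|---|---|
| 1 | regular optimum, possibly non-convex | on convergence, in probability | $1+\alpha\wedge\beta$ |
| 2 | non-degenerate network | upper and lower bounds | $1+\alpha\wedge\beta$ |
| 3 | generalized linear model | global, in expectation | $1+\alpha\wedge\beta$ |
| 4 | smooth convex, curvature ratio $\kappa$ | global, worst case | $1+\alpha\wedge\beta\wedge\Theta(1/\ln^2\kappa)$ |

### 3.1 A linearization principle

Let $B$ be a sample-dependent symmetric matrix, playing the role of $\nabla^2\ell(A\theta_*)$. Define the remainder and its relative size by
$$r(\eta)=\nabla\ell(A\theta_*+A\eta)-BA\eta,\qquad \varepsilon(\eta)^2=\frac{\mathbb E[(1+N)|r(\eta)|^2]}{\|\eta\|_\Sigma^2},\qquad\varepsilon(0)=0.$$

**Assumption 3 (regular optimum).** *There are $L,\mu,M,\nu,\delta>0$ such that $0\preccurlyeq B\preccurlyeq LI$, $H:=\mathbb E[A^*BA]\succcurlyeq\mu\Sigma$, and $\varepsilon(\eta)\le M\|\eta\|^\nu$ for $\|\eta\|\le\delta$.*

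This is not strong convexity: the eigenvalues of $H$ tend to zero with those of $\Sigma$.

Let $R$ be the smallest constant with $\mathbb E[(A^*BA)^2]\preccurlyeq RH$. It is finite (Appendix A), and it is the fourth moment constant of the least-squares problem tangent at $\theta_*$. We denote by $\theta^{[n]}$ the SGD run on that problem which branches off at time $n$:
$$\theta^{[n]}_n=\theta_n,\qquad\theta^{[n]}_{t+1}=\theta^{[n]}_t-\gamma A_t^*B_tA_t(\theta^{[n]}_t-\theta_*).$$

**Theorem 1.** *Suppose Assumptions 1–3 hold with $\beta>0$, and let $\gamma<1/R$. Let $\Gamma=\{\theta_t\to\theta_*\}$.*

*(a) On $\Gamma$, $\ \mathcal R(\theta_T)=O_P(T^{-(1+\alpha\wedge\beta)})$.*

*(b) For every $\epsilon>0$,*
$$\lim_{n\to\infty}\limsup_{T\to\infty}\ \mathbb P\big(\Gamma,\ \|\theta_T-\theta_T^{[n]}\|_H^2>\epsilon\,T^{-(1+\alpha\wedge\beta)}\big)=0.$$
*If $\beta<\alpha$, then already $\|\theta_T-\theta_T^{[0]}\|_H^2=o_P(T^{-(1+\beta)})$ on $\Gamma$.*

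*(c) $\mathbb P(\Gamma)\ge1-C\|\theta_0-\theta_*\|^2$, with $C$ independent of $\theta_0$.*

Parts (a) and (b) assume nothing about the landscape away from $\theta_*$, and no smallness of the source norm. When the optimum is the bottleneck ($\beta<\alpha$), the whole nonlinear phase of training leaves no trace at leading order. The step-size does not depend on $\alpha$, unlike that of [16, Theorem 3].

### 3.2 The scaling law of neural networks

Let $X$ be a centered Gaussian vector whose covariance has eigenvalues $\lambda_i\asymp i^{-1/(1-\alpha)}$. Consider a network $\Phi(WX,a)$ with $k$ first-layer neurons and $a\in\mathbb R^m$, trained with the square loss on the labels $\Phi(W_*X,a_*)$. We allow two types of networks:

- *Smooth networks.* $\Phi$ is $C^2$, with first and second derivatives bounded on $\mathbb R^k\times\{|a-a_*|\le1\}$. This includes tanh networks of any depth.
- *ReLU networks.* $\Phi(u)=\sum_ib_i\max(u_i,0)$ with fixed $b_i\ne0$, and derivative $0$ at the kink.

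We call the teacher *non-degenerate* if $W_*X$ has an invertible covariance and no nonzero $(D,v)\in\mathbb R^{k\times k}\times\mathbb R^m$ satisfies
$$\partial_u\Phi(u,a_*)\,Du+\partial_a\Phi(u,a_*)\,v=0\quad\text{for almost all }u\in\mathbb R^k.\tag{3}$$
This says that a finite-dimensional Fisher matrix is invertible. Given the condition on $W_*X$, it holds for the ReLU networks above and for almost every tanh teacher of any depth (Appendix A).

**Theorem 2.** *Consider a non-degenerate teacher with $\|\Pi_\lambda\eta_0\|_\Sigma^2\asymp\lambda^{1+\beta}$ as $\lambda\to0$, where $\beta>-1$. Let $\gamma<1/R$. Let $\Gamma'$ be the event that $\|\eta_t\|_\Sigma=O(t^{-b})$ for some $b>0$.*

*(a) On $\Gamma'$,*
$$\mathcal R(\theta_T)=\Theta_P\big(T^{-(1+\alpha\wedge\beta)}\big).$$
*If $\beta<\alpha$, then $\mathcal R(\theta_T)\big/\frac12\|\theta_T^{[0]}-\theta_*\|_H^2\to1$ in probability on $\Gamma'$.*

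*(b) If $\beta>0$, then $\Gamma'$ contains $\{\theta_t\to\theta_*\}$ up to a null set.*

*(c) For every $\beta>-1$ and small enough $\gamma$, $\ \mathbb P(\Gamma')\ge1-C[\eta_0]_\sigma\|\eta_0\|_\Sigma$. Neither $C$ nor the threshold on $\gamma$ depends on $\theta_0$.*

The exponent therefore depends on neither the depth nor the activation. The range $\beta<0$, where the exponent is below one, is included.

### 3.3 A global bound for generalized linear models

**Theorem 3.** *Suppose Assumption 2 holds with $\beta>0$, and that $\|A\|^2\le R_0$ and $N\le R_\alpha$ almost surely. Suppose that, almost surely and for all $|v|\le\sqrt{R_0}\|\eta_0\|$, the map $\psi(v)=\nabla\ell(A\theta_*+v)$ satisfies*
$$\langle\psi(v),v\rangle\ge\mu|v|^2,\qquad|\psi(v)|\le L|v|,\qquad|\psi(v)-Bv|\le M|v|^{1+\nu}.$$
*If $\gamma<\mu/(L^2R_0)$, then for all $T\ge1$,*
$$\mathbb E\,\mathcal R(\theta_T)\le C\,T^{-(1+\alpha\wedge\beta)}.$$

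This is (1), with no loss in the exponent and no logarithm. It covers logistic and softmax regression on a teacher's probabilities, the log-cosh loss, and the non-convex problem of fitting a sigmoid neuron with the square loss.

### 3.4 General smooth convex losses

We now drop the second derivative and keep convexity.

**Assumption 4 (curvature ratio $\kappa$).** *Almost surely, $\ell$ is convex with $L$-Lipschitz gradient and $\|A\|^2\le R_0$. Moreover, $\mathcal R(\theta)\ge\frac{L}{2\kappa}\|\theta-\theta_*\|_\Sigma^2$ for all $\theta$.*

The risk is then within a factor $\kappa$ of a least-squares risk everywhere. An example with $L=1$ is the asymmetric square loss [12],
$$\ell(z)=\tfrac12(z-Y)_-^2+\tfrac1{2\kappa}(z-Y)_+^2,\qquad Y=\langle\theta_*,X\rangle.\tag{4}$$

**Theorem 4.** *(a) Suppose Assumptions 1, 2 and 4 hold with $\beta>0$, and let $\gamma\le1/(2LR_0)$. Then*
$$\mathbb E\,\mathcal R(\theta_T)\le C\,T^{-(1+s)}\qquad\text{for every }0<s<\min\Big\{\alpha,\ \beta,\ \frac1{67\ln^2(6\kappa)}\Big\}.$$

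*(b) There are absolute constants $C_0,\kappa_0$ with the following property. For every $\kappa\ge\kappa_0$, there is a problem with the loss (4) and $\|X\|^2\le3$ that satisfies Assumption 1 for every $\alpha<1$ and Assumption 2 with $\beta=1$. On this problem, for every $\gamma\le1/6$, there is $c>0$ such that*
$$\mathbb E\,\mathcal R(\theta_T)\ge c\,T^{-(1+C_0/\ln^2\kappa)}\qquad\text{for all }T\ge1.$$

**Discussion.** Part (a) improves the $\ln^3T/T$ rate of [14] by a power of $T$ as soon as $\alpha,\beta>0$ and $\kappa<\infty$. In part (b), the square loss on the *same data* gives $T^{-2+\epsilon}$ for every $\epsilon>0$. Two risks that agree up to constant factors at every $\theta$ can thus have different scaling laws. The construction also works for the one-sided loss $\frac12(z-Y)_-^2$, which therefore admits no guaranteed exponent above $1$. We have not optimized $C_0$ and $\kappa_0$, and our values are large.

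## 4 The SGD recursions and proof outline

**A forced least-squares recursion.** With $r_t=c_t-B_tA_t\eta_t$, the deviation $\eta_t$ solves
$$\zeta_{t+1}=(I-\gamma A_t^*B_tA_t)\zeta_t-\gamma A_t^*r_t.\tag{5}$$
For a sequence $x$ and a horizon $T$, write $\langle x\rangle_s=\max_{t\le T}(t+1)^{(1+s)/2}x_t$.

**Lemma 1 (response to a forcing).** *Suppose Assumption 1 holds, $0\preccurlyeq B\preccurlyeq LI$, $H\succcurlyeq\mu\Sigma$ and $\gamma<1/R$. Let $\zeta$ solve (5), with $\zeta_0$ deterministic and $r_t$ any function of the samples up to time $t$. Set $x_t^2=\mathbb E\|\zeta_t\|_H^2$ and $y_t^2=\mathbb E[(1+N_t)|r_t|^2]$. If $-1<s\le\alpha$ and $s'>s$, then*
$$\langle x\rangle_s\le C\big([\zeta_0]_s+\langle y\rangle_{s'}\big),$$
*with $C$ independent of $T$, $\zeta_0$ and $(r_t)$.*

Since $s'>s$, the forcing has to decay faster than the solution by some power of $t$. This is why a preliminary rate is needed.

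**Where the iterates can go.** The mean gradient has the form $\mathbb E_t[A_t^*c_t]=\Sigma^{1/2}g_t$ with $\|g_t\|^2\le\mathbb E_t|c_t|^2$ (Appendix A). Hence
$$\eta_t=m_t-\gamma\Sigma^{1/2}\sum_{u<t}g_u,$$
where $m$ is a martingale started at $\eta_0$. For $0<\rho<\sigma$, orthogonality of its increments and (8) below give
$$\mathbb E\|\Sigma^{-\rho/2}m_t\|^2\le C[\eta_0]_\sigma^2+C\sum_{u<t}\mathbb E[N_u|c_u|^2].\tag{6}$$
Since $\|\Sigma^{\rho/2}z\|\le\|z\|_\Sigma^\rho\|z\|^{1-\rho}$, we also have, for every $z$,
$$\langle\eta_t,z\rangle\le\|\Sigma^{-\rho/2}m_t\|\,\|z\|_\Sigma^\rho\|z\|^{1-\rho}+\gamma\|z\|_\Sigma\sum_{u<t}\|g_u\|.\tag{7}$$
Taking $z=\eta_t$ bounds the distance to the optimum by the past risks. These risks are in turn bounded by the decrease of the distance. The next lemma closes this loop. Let $J_j=\{2^j-1,\dots,2^{j+1}-2\}$, a block of $2^j$ times.

**Lemma 2 (a first polynomial rate).** *Let $d_t\ge0$ be non-increasing, let $x_t\ge0$, and set $\bar x_j=2^{-j/2}\sum_{t\in J_j}x_t$. Suppose that, for some $K\ge1$, $D\ge\max(1,d_0)$, $\rho\in(0,1)$ and all $j,t$,*
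$$\text{(i)}\ \ \bar x_j^2\le K(d_{2^j-1}-d_{2^{j+1}-1})+D2^{-j\rho/4},\qquad\text{(ii)}\ \ d_t\le Dx_t^\rho+Kx_t\sum_{u<t}x_u.$$
*Then $d_t\le CD^2(t+1)^{-\nu_0}$, where $C$ and $\nu_0>0$ depend only on $K$ and $\rho$.*

**Why $\ln^2\kappa$.** Under Assumption 4, inequality (7) makes $\eta_t$ nearly orthogonal to its value $n\approx\ln\kappa$ doublings of time later. The deviation must therefore turn by an angle of order $1/n$ per doubling. By convexity, turning by an angle $h$ costs a fraction of order $h^2$ of the squared distance. The counterexample turns at this minimal cost.

## 5 Conclusion and Perspectives

The least-squares law describes SGD near a regular optimum, including for deep networks. Convexity and smoothness alone preserve it only up to an exponent $1+\Theta(1/\ln^2\kappa)$.

Our results do not say when a network converges from a random initialization. They also exclude degenerate optima, which arise from continuous symmetries or from a student wider than its teacher. For convex losses, the constant in front of $1/\ln^2\kappa$ and the behavior for $\kappa$ close to $1$ remain open.

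# Appendix

**Organization.** Appendix A collects elementary consequences of the assumptions. Appendix B proves Lemmas 1 and 2. Appendix C proves the four theorems.

## A Details on the assumptions

**Spectral tails.** For $s\le s'$ we have $[z]_s\le C[z]_{s'}$. Summing over dyadic ranges of eigenvalues gives
$$\|\Sigma^{-\rho/2}z\|\le C[z]_s\quad(0\le\rho<s),\qquad\|\Sigma^{-1/2}(I-\Pi_\lambda)z\|\le C\lambda^{(s-1)/2}[z]_s\quad(s<1).\tag{8}$$
In particular $\|A\|^2\le CN$, so $\mathbb E[(A^*BA)^2]\preccurlyeq CL^2R_\alpha\Sigma$ and $R<\infty$. By (2), $[\eta_t]_\sigma<\infty$ almost surely for each $t$.

**Mean gradients.** Let $v$ be a random vector in $\mathbb R^p$, and $\mathcal G$ a $\sigma$-field independent of $A$. Cauchy–Schwarz gives $|\mathbb E[\langle Az,v\rangle\mid\mathcal G]|^2\le\|z\|_\Sigma^2\,\mathbb E[|v|^2\mid\mathcal G]$ for every $z$. Hence
$$\mathbb E[A^*v\mid\mathcal G]=\Sigma^{1/2}g\quad\text{with}\quad\|g\|^2\le\mathbb E[|v|^2\mid\mathcal G].\tag{9}$$

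**The mean propagator.** Since $H^2\preccurlyeq\mathbb E[(A^*BA)^2]$, the condition $\gamma<1/R$ gives $\gamma H\preccurlyeq I$. Let $P_j=H^{1/2}(I-\gamma H)^{j-1}$ for $j\ge1$. For $|s|<1$, and with $C$ independent of $\gamma$,
$$\gamma\sum_{j\ge1}\|P_jz\|^2\le\|z\|^2,\qquad\|P_j\Sigma^{1/2}\|\le\frac1{\sqrt\mu\,\gamma j},\qquad\|P_jz\|\le\frac{C[z]_s}{(\gamma j)^{(1+s)/2}}.\tag{10}$$
The first bound is a geometric series. The second uses $\Sigma\preccurlyeq H/\mu$ and $x(1-x)^{j-1}\le1/j$ on $[0,1]$. For the third, split $z$ at $\lambda=1/(\gamma j)$. Use $H\preccurlyeq L\Sigma$ on $\Pi_\lambda z$, and the second bound together with (8) on the rest.

**The risk.** Integrating the gradient along the segment from $\theta_*$ to $\theta$ gives
$$\big|\mathcal R(\theta)-\tfrac12\|\eta\|_H^2\big|\le\tfrac12\|\eta\|_\Sigma^2\sup_{0<u\le1}\varepsilon(u\eta).\tag{11}$$

**Non-degenerate teachers.** For a ReLU network, restrict (3) to the orthant where only $u_i$ is positive. It shows that row $i$ of $D$ vanishes.

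For $\Phi=\sum_ia_i\tanh u_i$ with all $a_{*,i}\neq0$, send $u$ to infinity along every sign vector to get $v=0$. Then fix $u_i$ and send the other coordinates to infinity along sign vectors. This shows that row $i$ of $D$ vanishes.

For deep tanh networks with biases, Fefferman [6] proved that, within a dense open set of weights, two networks computing the same function differ only by permutations and sign changes of neurons. Apply this to the networks $u\mapsto\Phi(Vu,a)$ with $V\in\mathbb R^{k\times k}$. By the constant rank theorem, the differential in $(V,a)$ is injective at some point with $V$ invertible. After a change of variable in $u$, this means that (3) has no nonzero solution for that $a$. By analyticity, the same holds for almost every $a_*$.

## B Proofs of Lemmas 1 and 2

### B.1 Proof of Lemma 1

We use two elementary sums, both obtained by splitting at $t/2$. For $-1<s\le\alpha$ and $s'>s$,
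$$\sum_{u\le t}\frac{(u+1)^{-1-s}}{(t-u+1)^{1+\alpha}}\le\frac C{(t+1)^{1+s}},\qquad\sum_{u<t}\frac{(u+1)^{-(1+s')/2}}{t-u}\le\frac C{(t+1)^{(1+s)/2}}.\tag{12}$$

**Lemma 3.** *Let $k_u(j)\ge0$ satisfy $\sum_{j\ge1}k_u(j)\le q<1$ and $k_u(j)\le Qj^{-1-\alpha}$. If non-negative sequences satisfy*
$$x_t\le h_t+\Big(\sum_{u<t}k_u(t-u)\,x_u^2\Big)^{1/2},$$
*then $\langle x\rangle_s\le C\langle h\rangle_s$ for $-1<s\le\alpha$.*

*Proof.* Fix a time $t_1$ and set $\omega_t=(t_1-t+n_0)^{-1-\alpha}$ for $t\le t_1$. Given $u$, let $n=t_1-u+n_0$. For $j\le n/2$ we have $\omega_{u+j}\le(1+6j/n)\,\omega_u$. For $j>n/2$ we have $k_u(j)\le4Q\,\omega_u$. Therefore
$$\sum_{j=1}^{t_1-u}k_u(j)\,\omega_{u+j}\le\Big(q+\frac{6Q}{1-\alpha}n_0^{-\alpha}+4Q\sum_{i\ge n_0}i^{-1-\alpha}\Big)\omega_u\le q'\omega_u,$$
where $q'=(1+q)/2$ and $n_0$ is a large constant. Minkowski's inequality in $\ell^2(\omega)$ gives $(1-\sqrt{q'})\|x\|_{\ell^2(\omega)}\le\|h\|_{\ell^2(\omega)}$. Hence $x_{t_1}^2\le C\sum_{t\le t_1}\omega_th_t^2$, and the first sum in (12) concludes. ∎

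We now prove Lemma 1. Set $\xi_t=(A_t^*B_tA_t-H)\zeta_t$. By (9), we can write $A_t^*r_t=\Sigma^{1/2}w_t+\xi_t'$ with $\mathbb E_t\xi'_t=0$ and $\mathbb E\|w_t\|^2\le y_t^2$. Unrolling (5),
$$H^{1/2}\zeta_t=P_{t+1}\zeta_0-\gamma\sum_{u<t}P_{t-u}\big(\Sigma^{1/2}w_u+\xi_u'+\xi_u\big).\tag{13}$$
Let $k_u(j)=\gamma^2\mathbb E\|P_j\xi_u\|^2/x_u^2$, with $k_u=0$ if $x_u=0$. Centering reduces second moments. So (10) gives $\sum_jk_u(j)\le\gamma R<1$, and (10) with Assumption 1 gives $k_u(j)\le Cj^{-1-\alpha}$. In the same way, $\mathbb E\|P_j\xi_u'\|^2\le Cj^{-1-\alpha}y_u^2$.

Both $\xi$ and $\xi'$ are martingale differences. Taking $L^2$ norms in (13) yields the hypothesis of Lemma 3 with
$$h_t=\frac{C[\zeta_0]_s}{(t+1)^{(1+s)/2}}+C\sum_{u<t}\frac{y_u}{t-u}+C\Big(\sum_{u<t}\frac{y_u^2}{(t-u)^{1+\alpha}}\Big)^{1/2}.$$
By (12), $\langle h\rangle_s\le C([\zeta_0]_s+\langle y\rangle_{s'})$. ∎

### B.2 Proof of Lemma 2

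Write $\Delta_j=d_{2^j-1}$ and $U_j=\sum_{i\le j}2^{(i-j)/2}\bar x_i^2$. By (i), $\bar x_j^2\le(K+1)D$. Apply (ii) at a time of $J_j$ where $x_t\le2^{-j/2}\bar x_j$. With Cauchy–Schwarz,
$$\Delta_{j+1}\le CD^22^{-j\rho/2}+K\bar x_j\sum_{i\le j}2^{(i-j)/2}\bar x_i\le CD^22^{-j\rho/2}+2KU_j.$$
Thus $V_j:=U_j+K\Delta_{j+1}$ satisfies $V_j\le(1+2K^2)U_j+CD^22^{-j\rho/2}$. Since $U_j=2^{-1/2}U_{j-1}+\bar x_j^2$, condition (i) gives
$$V_j\le V_{j-1}-(1-2^{-1/2})U_{j-1}+D2^{-j\rho/4}\le\Big(1-\frac{1-2^{-1/2}}{1+2K^2}\Big)V_{j-1}+CD^22^{-j\rho/4}.$$
As $V_0\le CD$, we get $V_j\le CD^22^{-\nu_0j}$ for some $\nu_0>0$. The monotonicity of $d_t$ concludes. ∎

## C Proofs of the main results

### C.1 Proof of Theorem 1

**Step 1: convergence forces a polynomial rate.** By Assumption 3, there is $\delta_1>0$ such that $\|\eta_t\|\le\delta_1$ implies $\mathbb E_t[(1+N_t)|c_t|^2]\le C\|\eta_t\|_\Sigma^2$ and, with $\varepsilon=\varepsilon(\eta_t)$,
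$$\begin{aligned}\mathbb E_t\|\eta_{t+1}\|^2&\le\|\eta_t\|^2-2\gamma\big(\|\eta_t\|_H^2-\varepsilon\|\eta_t\|_\Sigma^2\big)+\gamma^2\big(\sqrt R\|\eta_t\|_H+C\varepsilon\|\eta_t\|_\Sigma\big)^2\\&\le\|\eta_t\|^2-\tfrac{\gamma\mu}2\|\eta_t\|_\Sigma^2.\end{aligned}$$
Suppose $\|\eta_0\|\le\delta_1$, and let $\tau$ be the first time with $\|\eta_t\|>\delta_1$. Optional stopping gives $\mathbb P(\tau<\infty)\le\|\eta_0\|^2/\delta_1^2$.

Set $d_t=\mathbb E[\|\eta_t\|^21_{t<\tau}]$ and $x_t^2=\mathbb E[\|\eta_t\|_\Sigma^21_{t<\tau}]$. Then $d_{t+1}\le d_t-\gamma\mu x_t^2/2$, which gives condition (i) of Lemma 2 by Cauchy–Schwarz. It also gives $\sum_tx_t^2<\infty$, so (6) is bounded for the martingale stopped at $\tau$. Take $z=\eta_t$ in (7) and integrate over $\{t<\tau\}$ to obtain condition (ii).

Hence $d_t=O(t^{-\nu_0})$. The process $\|\eta_t\|^21_{t<\tau}$ is a non-negative supermartingale. The maximal inequality from the times $2^j$ and the Borel–Cantelli lemma give $\|\eta_t\|^2=O(t^{-\nu_0/2})$ almost surely on $\{\tau=\infty\}$. This proves (c).

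The argument applies from any starting time, conditionally on the past, because $[\eta_t]_\sigma<\infty$. So $\|\eta_t\|$ decays polynomially almost surely on $\Gamma$. Up to a null set, $\Gamma$ is thus contained in
$$\Gamma_0=\{\varepsilon(\eta_t)=O(t^{-b})\text{ for some }b>0\}.$$
The next two steps work on $\Gamma_0$ and hold for every $\beta>-1$.

**Step 2: the rate improves itself.** Fix a rational $b>0$ and a time $t_0$. For a small $\varepsilon_0=\varepsilon_0(b)$ chosen below, let
$$\tau=\inf\{t\ge t_0:\ \varepsilon(\eta_t)>\varepsilon_0(t-t_0+1)^{-b}\}.$$
Every point of $\Gamma_0$ lies in $\{\tau=\infty\}$ for some $b$ and all large $t_0$. It is therefore enough to prove our statements on each of these countably many events.

Condition on the samples before $t_0$, and count time from $t_0$ in $\langle\cdot\rangle$. Let $\zeta$ solve (5) from $\eta_{t_0}$ with the forcing $r_t1_{t<\tau}$. It equals $\eta$ up to time $\tau$. In the notation of Lemma 1, this gives $\langle y\rangle_{\sigma+2b}\le\varepsilon_0\mu^{-1/2}\langle x\rangle_\sigma$. These quantities are finite for each horizon, by induction on $t$. Lemma 1 yields
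$$\langle x\rangle_\sigma\le C[\eta_{t_0}]_\sigma+C\varepsilon_0\langle x\rangle_\sigma.$$
Choosing $\varepsilon_0$ with $C\varepsilon_0\le1/2$, we obtain for all horizons
$$\langle x\rangle_\sigma+\langle y\rangle_{\sigma+2b}\le C[\eta_{t_0}]_\sigma.\tag{14}$$
By Markov's inequality, $\|\eta_T\|_H^2=O_P(T^{-1-\sigma})$ on $\Gamma_0$. With (11), this proves (a).

**Step 3: shadowing.** Let $n\ge t_0$. On $\{\tau=\infty\}$, the difference $\theta-\theta^{[n]}$ equals the solution of (5) started from $0$ with the forcing $r_t1_{n\le t<\tau}$. By (14), this forcing satisfies
$$\langle y\rangle_{\sigma+b}\le C[\eta_{t_0}]_\sigma(n-t_0+1)^{-b/2}.$$
Lemma 1 and Markov's inequality give the first claim of (b).

Now let $\beta<\alpha$. The vector $\theta_{t_0}-\theta^{[0]}_{t_0}$ is a finite sum of vectors of the form $A_t^*v$, so its norm $[\cdot]_\alpha$ is finite. Apply Lemma 1 from this vector with the forcing $r_t1_{t<\tau}$, taking $s=\min(\alpha,\beta+b)$ and $s'=\beta+2b$. On $\{\tau=\infty\}$ we get $\|\theta_T-\theta_T^{[0]}\|_H^2=O_P(T^{-1-s})$, and $s>\beta$. ∎

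### C.2 Proof of Theorem 2

**Step 1: the assumptions hold.** Write the coordinates of $X$ as $\sqrt{\lambda_i}\,G_i$, with $G_i$ independent standard Gaussians. Summing over dyadic ranges of indices,
$$N\le1+\sup_\lambda\lambda^{-1-\alpha}\sum_{\lambda_i\le\lambda}\lambda_i^2G_i^2\le1+C\sup_n\frac1n\sum_{i\le n}G_i^2.$$
By Doob's inequality for reverse martingales, $N$ has moments of all orders. Since $\|A\eta\|_{L^q}\le C_q\|\eta\|_\Sigma$, Assumption 1 follows from Cauchy–Schwarz.

Let $U=W_*X$ and $B=J^\top J$, where $J$ is the Jacobian of $\Phi$ at $(U,a_*)$. For $\eta=(\Delta,v)$, write $\Delta X=DU+V$ with $V$ a centered Gaussian independent of $U$. Then
$$\|\eta\|_H^2=\mathbb E|\partial_u\Phi\,DU+\partial_a\Phi\,v|^2+\mathbb E[V^\top\bar BV],\qquad\bar B=\mathbb E[\partial_u\Phi^\top\partial_u\Phi].$$
By non-degeneracy, the first term is a positive definite form in the finite-dimensional variable $(D,v)$. The matrix $\bar B$ is positive definite too: a vector in its kernel, used as a column of $D$, would solve (3). Since $\|\eta\|_\Sigma^2=\mathbb E|DU|^2+\mathbb E|V|^2+|v|^2$, we get $H\succcurlyeq\mu\Sigma$.

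Let $\|\eta\|_\Sigma\le1$. For both types of networks, $|r(\eta)|\le C|A\eta|$. For a smooth network, we also have $|r(\eta)|\le C|A\eta|^2$. For a ReLU network, $r(\eta)=0$ unless $\min_i|U_i|\le|A\eta|$. This event has probability at most
$$\inf_{h>0}\big(Ch+\|\eta\|_\Sigma^2/h^2\big)\le C\|\eta\|_\Sigma^{2/3}.$$
In both cases, Hölder's inequality gives
$$\varepsilon(\eta)\le C\|\eta\|_\Sigma^{1/6}.\tag{15}$$
So Assumption 3 holds and $\Gamma'\subset\Gamma_0$. Step 1 of C.1 proves (b). Step 2 of C.1 and (11) prove the upper bound in (a).

**Step 2: the lower bound.** Take $t_0$ and $\tau$ as in Step 2 of C.1. Let
$$E=\{\tau=\infty,\ \|\eta_T\|_\Sigma\le\epsilon T^{-(1+\sigma)/2}\},\qquad\lambda=\epsilon/T.$$
Multiply $\eta_{t_0}=\eta_T+\gamma\sum_{t=t_0}^{T-1}A_t^*c_t$ by $1_E$ and apply $\mathbb E_{t_0}$. By (9) and (14), the sum becomes $\Sigma^{1/2}g$ with $\|g\|\le C[\eta_{t_0}]_\sigma T^{(1-\sigma)/2}$. Since $\|\Pi_\lambda\Sigma^{1/2}g\|_\Sigma\le\lambda\|g\|$, we obtain
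$$\mathbb P_{t_0}(E)\cdot\lambda^{-(1+\sigma)/2}\|\Pi_\lambda\eta_{t_0}\|_\Sigma\le C(1+[\eta_{t_0}]_\sigma)\,\epsilon^{(1-\sigma)/2}.\tag{16}$$

It remains to bound the second factor from below. We have $W_{t_0}=W_0-\gamma\sum_{t<t_0}c_t^WX_t^\top$, where $c_t^W\in\mathbb R^k$ is the first block of $c_t$. Consider the $\Sigma$-inner products of $\Pi_\lambda X_t$ with $\Pi_\lambda X_{t'}$ and with the rows of $W_0-W_*$. Each has variance $O(\lambda^{3+\sigma})=o(\lambda^{2+2\sigma})$. Hence, as $\lambda\to0$,
$$\|\Pi_\lambda\eta_{t_0}\|_\Sigma^2=\|\Pi_\lambda\eta_0\|_\Sigma^2+\gamma^2\Big(\sum_{t<t_0}|c_t^W|^2\Big)\sum_{\lambda_i\le\lambda}\lambda_i^2+o_P(\lambda^{1+\sigma}).$$
Here $\sum_{\lambda_i\le\lambda}\lambda_i^2\asymp\lambda^{1+\alpha}$. So on $\{W_{t_0}\ne W_0\}$, the second factor in (16) is bounded below in probability, and
$$\lim_{\epsilon\to0}\limsup_T\,\mathbb P(E,\ W_{t_0}\ne W_0)=0.$$
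On $\Gamma'$ we have $W_{t_0}\ne W_0$ for all large $t_0$, because $W_0\ne W_*$. With (11), this proves the lower bound. The limit of the ratio then follows from Step 3 of C.1.

**Step 3: the probability of $\Gamma'$.** Let $s=(\sigma-1)/2$, so that $[\eta_0]_s^2\le[\eta_0]_\sigma\|\eta_0\|_\Sigma$. Fix $q$ with $q(1+s)>4$. For a small $\delta_2\le1$, let $\tau$ be the first time with $\|\eta_t\|_\Sigma>\delta_2(t+1)^{-(1+s)/4}$. Let $\zeta$ solve (5) from $\eta_0$ with the forcing $r_t1_{t<\tau}$, and now let $x_t$ be the $L^q$ norm of $\|\zeta_t\|_H$.

By the inequalities of Burkholder and Minkowski, Hilbert-valued martingale differences satisfy $\|\sum_uZ_u\|_{L^q}^2\le C_q\sum_u\|Z_u\|_{L^q}^2$. By (10) and the moment bounds of Step 1,
$$\gamma^2\|P_j(\xi_u+\xi'_u)\|_{L^q}^2\le C_q\gamma^{1-\alpha}j^{-1-\alpha}x_u^2,$$
with $C_q$ independent of $\gamma$. By (15), $\|w_u\|_{L^q}\le C\delta_2^{1/6}(u+1)^{-(1+s)/24}x_u$.

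For small $\gamma$, Lemma 3 therefore applies to (13) in $L^q$. With (12), it gives $\langle x\rangle_s\le C[\eta_0]_s+C\delta_2^{1/6}\langle x\rangle_s$. Hence $\langle x\rangle_s\le C[\eta_0]_s$ for small $\delta_2$. Since $\zeta_\tau=\eta_\tau$, Markov's inequality gives
$$\mathbb P(\tau<\infty)\le C[\eta_0]_s^q\sum_t(t+1)^{-q(1+s)/4}\le C[\eta_0]_s^q.$$
As $q\ge2$ and a probability is at most one, it follows that $\mathbb P(\tau<\infty)\le C[\eta_0]_s^2$. Finally $\{\tau=\infty\}\subset\Gamma'$, which proves (c). ∎

### C.3 Proof of Theorem 3

By induction, $\|\eta_t\|\le\|\eta_0\|$ and, almost surely,
$$\|\eta_{t+1}\|^2\le\|\eta_t\|^2-\gamma(2\mu-\gamma L^2R_0)|A_t\eta_t|^2\le\|\eta_t\|^2-\gamma\mu|A_t\eta_t|^2.\tag{17}$$

**Step 1: a pathwise rate.** We apply Lemma 2 along each trajectory, with $d_t=\|\eta_t\|^2$, $x_t=\|\eta_t\|_\Sigma$ and $\rho=\sigma/2$.

We use a standard fact. If $Z_t\in[0,b]$ is adapted, then $\exp\big(b^{-1}\sum_t(\frac12\mathbb E_tZ_t-Z_t)\big)$ is a supermartingale, because $e^{-z}\le1-z/2$ on $[0,1]$. Hence
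$$\sum_t\mathbb E_tZ_t\le2\sum_tZ_t+2bY,\qquad\text{with }Y\ge0\text{ and }\mathbb P(Y>y)\le e^{-y}.$$
Taking $Z_t=|A_t\eta_t|^2$ and using (17), we see that $S=\sum_tx_t^2$ has moments of all orders.

The increments of $\Sigma^{-\rho/2}m_t$ have norm at most $C(|A_t\eta_t|+x_t)$. By the Burkholder–Davis–Gundy inequality, $m^*=\sup_t\|\Sigma^{-\rho/2}m_t\|$ has moments of all orders too. Inequality (7) gives condition (ii) for any $D\ge Cm^*$ and $K\ge\gamma L$.

For condition (i), note that $|A_t\eta_t|\le C\|\Sigma^{\rho/2}\eta_t\|\le Cx_t^\rho$ by (8). Apply the fact on the block $J_j$ to
$$Z_t=|A_t\eta_t|^2\,1\{x_t\le2^{-j/4}\}\le C2^{-j\rho/2},$$
and call $Y_j$ the resulting variable. The times with $x_t>2^{-j/4}$ contribute at most $2^{j/4}S$ to $\sum_{J_j}x_t$. Therefore
$$\bar x_j^2\le4\sum_{t\in J_j}|A_t\eta_t|^2+C2^{-j\rho/2}Y_j+2^{1-j/2}S^2.$$
By (17), condition (i) holds with a deterministic $K$ and
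$$D=C\Big(1+m^*+S^2+\sum_j2^{-j\rho/4}Y_j\Big).$$
This variable has moments of all orders. Lemma 2 and Markov's inequality give
$$\mathbb P\big(\|\eta_t\|^2>(t+1)^{-\nu_0/2}\big)\le C(t+1)^{-3}.$$

**Step 2: conclusion.** We have $\mu I\preccurlyeq B\preccurlyeq LI$ and $R\le LR_0$, so Lemma 1 applies to $\zeta=\eta$. In its notation, with $\nu_1=\min(1,\nu\nu_0/2)$,
$$y_t^2\le C\,\mathbb E\big[\|\eta_t\|^{2\nu}\|\eta_t\|_\Sigma^2\big]\le C(t+1)^{-\nu_1}x_t^2+C(t+1)^{-3}.$$
Taking $s=\sigma$ and $s'=\sigma+\nu_1/2$ gives $\langle x\rangle_\sigma\le C+C\langle x\rangle_{\sigma-\nu_1/2}$. Since $x_t$ is bounded, for every $t_1\ge1$,
$$\langle x\rangle_{\sigma-\nu_1/2}\le Ct_1+t_1^{-\nu_1/4}\langle x\rangle_\sigma.$$
A large constant $t_1$ yields $\langle x\rangle_\sigma\le C$. We conclude with $\mathcal R(\theta_T)\le\frac L2\|\eta_T\|_\Sigma^2$. ∎

### C.4 Proof of Theorem 4(a)

Write $\mathsf f_t=\mathbb E\mathcal R(\theta_t)$ and $d_t=\mathbb E\|\eta_t\|^2$. Each $f(\theta)=\ell(A\theta)$ is convex and satisfies $\|\nabla f\|^2\le2LR_0f$. So for every $z$,
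$$\|\theta-\gamma\nabla f(\theta)-z\|^2\le\|\theta-z\|^2+2\gamma f(z)-\gamma f(\theta).$$
If $z$ depends only on the samples before time $u\le t$, summing gives
$$\mathbb E\|\theta_t-z\|^2+\gamma\sum_{u\le i<t}\mathsf f_i\le\mathbb E\|\theta_u-z\|^2+2\gamma(t-u)\,\mathbb E\mathcal R(z).\tag{18}$$
With $z=\theta_*$, this shows that $d_t$ is non-increasing and that $\gamma\sum_{i\ge u}\mathsf f_i\le d_u$.

We have $|c_t|\le L|A_t\eta_t|$ and $\mathbb E\|\eta_t\|_\Sigma^2\le2\kappa\mathsf f_t/L$. So (6) is bounded, and (7) gives, for all $u,t$ and $0<\rho<\sigma$,
$$\mathbb E\langle\eta_u,\eta_t\rangle\le C\,\mathsf f_t^{\rho/2}d_t^{(1-\rho)/2}+2\kappa\gamma\sqrt{\mathsf f_t}\sum_{i<u}\sqrt{\mathsf f_i}.\tag{19}$$

**One inequality per block.** Fix $\rho\in(s,\sigma)$ and $n=\lceil2\log_2(4\kappa)\rceil\ge4$. Then $8n^2\le67\ln^2(6\kappa)$, so $8n^2s<1$.

Let $I_j=\gamma\sum_{t\in J_j}\mathsf f_t$, and let $t_j$ minimize $\mathsf f_t$ on $J_j$, so that $\gamma\mathsf f_{t_j}\le2^{-j}I_j$. Taking $z=\theta_{t_j}$ in (18) gives $\mathbb E\|\theta_{t_{j+1}}-\theta_{t_j}\|^2\le6I_j$. Now use the identity
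$$d_{t_j}+d_{t_{j+n}}=\mathbb E\|\theta_{t_{j+n}}-\theta_{t_j}\|^2+2\,\mathbb E\langle\eta_{t_j},\eta_{t_{j+n}}\rangle.$$
The first term on the right is at most $6n\sum_{i=j}^{j+n-1}I_i$. We bound the second by (19). By Young's inequality, its first part is at most $C2^{-j\rho}+I_{j+n}+d_{t_{j+n}}$. For its second part we use $4\kappa2^{-n/2}\le1$. This leaves
$$d_{t_j}\le C2^{-j\rho}+6n\sum_{i=j}^{j+n}I_i+\sqrt{I_{j+n}}\sum_{i\le j}2^{(i-j)/2}\sqrt{I_i}.\tag{20}$$

**Summation.** For an integer $J$, let $\omega_j=2^{s\min(j,J)}$ and $S=\sum_j\omega_jI_j<\infty$. Multiply (20) by $\omega_j$ and sum over $j$. Since $s<1/128$, the inequality $2\sqrt{I_iI_{j+n}}\le I_i+I_{j+n}$ shows that the last term contributes at most $4S$. Thus
$$\sum_j\omega_jd_{t_j}\le C+\big(6n(n+1)+4\big)S\le C+8n^2S.$$
Conversely, $d_{t_j}\ge\sum_{i>j}I_i$ and $\omega_i\le1+s\sum_{j<i}\omega_j$, so
$$S\le d_0+s\sum_j\omega_jd_{t_j}.$$
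As $8n^2s<1$, both sums are bounded uniformly in $J$. Therefore $d_t\le C(t+1)^{-s}$.

**The last iterate.** We use [14, Theorem 1] in the following form. For convex $L'$-smooth losses on $\mathbb R^d$ with a common minimizer, and $\gamma\le1/L'$,
$$\mathbb E\mathcal R(\theta_{T-1})\le1056\,\frac{\|\theta_0-\theta_*\|^2\ln^3(eT)}{\gamma T}.$$
It extends to $\mathcal H$: restrict the losses to increasing finite-dimensional affine subspaces through $\theta_0$ and $\theta_*$ with dense union, and apply Fatou's lemma. Used from time $\lfloor T/2\rfloor$, it gives $\mathsf f_T\le CT^{-1-s}\ln^3(eT)$. The range of $s$ is open, so the logarithm can be absorbed. ∎

### C.5 Proof of Theorem 4(b)

**The problem.** Let $m=\lfloor\frac13\ln\kappa\rfloor$, and suppose $m\ge90$. Set $\Lambda=2m+1$ and $h=\pi/(2m)$. Then $h^2\le1/3200$ and $\kappa\ge4^\Lambda/h^2$.

Let $(e_n)_{n\ge0}$ be an orthonormal basis of $\mathcal H$. For $j=n\Lambda+i$ with $0\le i\le2m$, define
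$$\phi_j=\cos(ih)\,e_n+\sin(ih)\,e_{n+1}.$$
Let $X=(2^{-j}/p_j)^{1/2}\phi_j$ with probability $p_j=1/((j+1)(j+2))$. Take $\theta_0=0$ and $\theta_*=-e_0$.

Then $\|X\|^2\le3$ and $\Sigma=\sum_j2^{-j}\phi_j\phi_j^\top$, which gives $\langle\phi_j,\Sigma^{-1}\phi_j\rangle\le2^j$. By Jensen's inequality,
$$N\le\sup_j\,2^{-j(1-\alpha)}/p_j<\infty\qquad\text{for every }\alpha<1.$$
Since $\eta_0=\phi_0$, we also have $[\eta_0]_1\le1$. With $G(z)=\sum_j2^{-j}\langle\phi_j,z\rangle_-^2$, the risk satisfies
$$\tfrac12G(z)\le\mathcal R(\theta_*+z)\le\tfrac12G(z)+\tfrac1{2\kappa}\|z\|_\Sigma^2.$$

**Slowly shrinking cones.** Let $\mathcal C_j=\{z:\langle\phi_l,z\rangle\ge0\text{ for all }l\le j\}$. For $j=n\Lambda+i$, this cone consists of the $z$ such that $z_0=\dots=z_{n-1}=0$ and $(z_n,z_{n+1})$ lies in the planar sector of polar angles $[ih-\pi/2,\pi/2]$. It has three properties.

(P1) *If $z\in\mathcal C_j$, then $\operatorname{dist}(z,\mathcal C_{j+1})\le h\|z\|$.* For $i<2m$, rotate $(z_n,z_{n+1})$ by an angle of at most $h$. For $i=2m$, the two cones are equal.

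(P2) *For every $z$, $\operatorname{dist}(z,\mathcal C_j)^2\le2^{j+2}\,\mathcal R(\theta_*+z)$.* For $k<n$, both $e_k$ and $-e_k$ occur among the $\phi_l$ with $l<n\Lambda$, which accounts for $z_k^2$. The distance to the sector is the maximum of $\langle\phi,z\rangle_-$ over the unit vectors $\phi$ of the plane with angle in $[0,ih]$. Each such $\phi$ is a non-negative combination of at most two vectors $\phi_l$, $n\Lambda\le l\le j$, with coefficients summing to at most $\sqrt2$. Hence
$$\operatorname{dist}(z,\mathcal C_j)^2\le2\sum_{l\le j}\langle\phi_l,z\rangle_-^2\le2^{j+1}G(z).$$

(P3) *If $z\in\mathcal C_j$, then $\mathcal R(\theta_*+z)\le\frac72h^22^{-j}\|z\|^2$.* Iterating (P1) gives $\langle\phi_{j+l},z\rangle_-\le lh\|z\|$, so $G(z)\le6h^22^{-j}\|z\|^2$. Moreover $z$ is orthogonal to $\phi_l$ for $l<(n-1)\Lambda$, so $\|z\|_\Sigma^2\le4^\Lambda2^{-j}\|z\|^2$.

**The distance decreases slowly.** Cut time into consecutive blocks $j=0,1,\dots$ of lengths $2^j\lceil32/\gamma\rceil$. Then $\gamma$ times the length of block $j$ lies in $[2^{j+5},2^{j+6}]$. Let $I_j=\gamma\sum\mathsf f_t$ over block $j$, and let $\Delta_j$ be the value of $d_t$ at its start. Let $t_j$ minimize $\mathsf f_t$ on it, so that $\mathsf f_{t_j}\le2^{-j-5}I_j$.

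Project $\eta_{t_j}$ successively on $\mathcal C_j,\dots,\mathcal C_{j+5}$, and call the result $z$. Then $\|z\|\le\|\eta_{t_j}\|$, and by (P1) and (P2),
$$\|\eta_{t_j}-z\|^2\le2^{j+3}\mathcal R(\theta_{t_j})+50h^2\|\eta_{t_j}\|^2.$$
Apply (18) from $t_j$ to the end of block $j+1$, with the comparison point $\theta_*+z$. By (P3),
$$I_{j+1}\le\tfrac14I_j+50h^2\Delta_j+6\cdot2^{j+6}\cdot\tfrac72h^22^{-j-5}\Delta_j=\tfrac14I_j+92h^2\Delta_j.$$
Since $\eta_0\in\mathcal C_0$, the same comparison on block $0$ gives $I_0\le39h^2\Delta_0$.

The risk is homogeneous of degree two in $\eta$, so $\langle\nabla\mathcal R(\theta),\eta\rangle=2\mathcal R(\theta)$. This gives $d_{t+1}\ge d_t-4\gamma\mathsf f_t$, and thus $\Delta_{j+1}\ge\Delta_j-4I_j$.

We claim that $I_j\le200h^2\Delta_j$ for all $j$. If this holds for $j$, then
$$\Delta_{j+1}\ge(1-800h^2)\Delta_j\ge\tfrac34\Delta_j,\qquad I_{j+1}\le142h^2\Delta_j\le200h^2\Delta_{j+1}.$$
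The claim follows by induction. Hence $\Delta_j\ge(1-800h^2)^j\ge2^{-sj}$ with $s=1600h^2\le1/2$, and so $d_T\ge cT^{-s}$.

**From the distance to the risk.** Use (19) with $u=t=T$ and $\rho=1/2$. Since $\gamma\sum_t\mathsf f_t\le1$, it gives $d_T\le C\mathsf f_T^{1/4}+C\sqrt{T\mathsf f_T}$. Therefore
$$\mathsf f_T\ge c\min(T^{-4s},T^{-1-2s})=c\,T^{-1-2s},\qquad2s=\frac{800\pi^2}{m^2}\le\frac{C_0}{\ln^2\kappa}.\qquad∎$$

**The one-sided loss.** For $\ell(z)=\frac12(z-Y)_-^2$, keep the same distribution, with any $m\ge90$. Then $\mathcal R=G/2$, and (P1)–(P3) are unchanged. Assumption 4 holds because
$$G(z)\ge\sum_n2^{-n\Lambda-2m}z_n^2\ge\frac{\|z\|_\Sigma^2}{2\cdot4^\Lambda}.$$
The same proof gives $\mathsf f_T\ge c\,T^{-1-800\pi^2/m^2}$, and $m$ can be taken arbitrarily large.
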